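# Ockham's Razor and the Shortest Needless Detour

Claude

*Autonomous unpublished manuscript*

### Abstract

K. Kelly's Ockham equivalence theorem concerns methods that converge to the true answer of an empirical problem. It says that such a method is worst-case optimal in its reversals of opinion, in every subproblem, exactly when it asserts only simplest answers. Simplicity is measured by the sequences of answers that nature can force. Kelly proves the theorem for problems whose forcing games are determined. This paper gives a short, elementary proof with the same definitions and no determinacy hypothesis. Both directions come from one object: a shortest sequence of answers that the method produces but nature cannot force. Its first term violates Ockham's razor, and postponing that term yields a better convergent method.

## 0.1 Introduction

A scientist who intends to reach the truth must be prepared to change her mind. Some changes are nature's doing, since the evidence can be arranged to extract them from anyone who converges to the truth. Others are her own doing. What must she do to avoid the second kind?

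Kelly (2005, proposition 5) answers that she must obey Ockham's razor, and that she need do nothing more. He assumes that the problem is *forcing-determinate*: for each finite sequence of answers, either nature has a strategy for extracting it or the scientist has a convergent strategy for avoiding it. The assumption has a natural job. To convict a method of inefficiency one needs a rival that avoids one of its detours, and determinacy supplies the rival.

But the method under examination is very nearly such a rival already, provided that one chooses the right detour. Take a *shortest* sequence that the method produces, from any stage, although nature cannot force it from that stage. Then the method produces the tail of that sequence only where the tail can be forced. So to avoid the whole sequence, it need only withhold the first answer until the tail can no longer be forced. That same first answer violates Ockham's razor. One choice thus settles both directions of the theorem, and determinacy never enters.

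## 0.2 Some Earlier Routes to the Razor

Kelly's proof has several stages. He characterizes the Ockham answers (his proposition 1) and uses determinacy to characterize the efficient methods (proposition 4). He combines these results to show that the razor is necessary, and he proves sufficiency by a separate induction over subproblems. To verify the hypothesis, he applies D. Martin's (1975) Borel determinacy theorem to solvable problems with countably many answers and a Borel set of information sequences (proposition 2).

None of those results is assumed here, but several ideas are borrowed. The framework is Kelly's. So are the observations that an Ockham answer can be prefixed to any forcible sequence and that an answer with no information sequence can be erased from a convergent method. Nature's tactic of feeding a learner data until it commits itself is familiar from E. M. Gold (1967). Counting mind-changes goes back to H. Putnam (1965), and O. Schulte (1999) used their minimization to constrain short-run conjectures.

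The closest later work I know is by K. Genin and Kelly (2015). In a related framework, they describe forcible reversal sequences topologically and connect the minimization of reversals with a norm they call *patience*. The thought that waiting saves reversals belongs to them and to Kelly's discussion of symmetry (2005, §0.15). Other efficiency theorems use different costs. W. Luo and Schulte (2005) work with ordinal mind-change bounds, and Kelly and C. Mayo-Wilson (2010) compare the number and timing of retractions, allowing randomized methods.

What I add is the use of a shortest unforced sequence to turn the given method into its own rival, so that a single argument proves the equivalence.

## 0.3 Waiting for the Color

One of Kelly's examples shows the idea in miniature. A machine will emit finitely many green and blue particles, and the question is how many of each. You hear the first particle coming but cannot yet see it. Let $G$ be the answer "one green and no blue", and let $B$ be "one blue and no green".

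Suppose that you announce $G$ now. Nature can still force $B$, by showing a blue particle and nothing further, so you are exposed to the sequence $(G,B)$. But she cannot force that sequence from a scientist who waits to see the color.

Two faults can be read from this one sequence. First, $G$ is not simplest in Kelly's sense, because $B$ can be forced but cannot be forced after $G$. Second, you could do better by keeping all your other conjectures and withholding $G$ for as long as $B$ can be forced. Convergence survives, for if $G$ is true, the green particle eventually appears and the wait ends.

The general proof replaces $B$ with a finite sequence of answers.

## 0.4 Problems, Methods, and Detours

A *problem* $(\Omega,\mathcal V,\mathcal Q)$ consists of a topological space $(\Omega,\mathcal V)$ and a partition $\mathcal Q$ of $\Omega$ into *answers*. An information sequence, or *stream*, *for* answer $A$ is a decreasing $\omega$-sequence of open sets whose intersection is a non-empty subset of $A$. A *history* is a finite, possibly empty, initial segment of a stream, and the stream is said to pass *through* it.<sup>1</sup> Write $h\sqsubseteq g$ when $g$ extends or equals $h$.

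A *method* assigns to each history an answer or the symbol "?" for suspended judgment. It is a *solution* if, on each stream, its outputs are eventually always the answer that the stream is for. A problem is *solvable* if it has a solution. In the *subproblem at* $h$, only streams through $h$ are considered, and only outputs from $h$ onward are counted, including the output at $h$.

A sequence $\sigma$ of outputs *maps into* a sequence $\tau$ if some non-decreasing map from positions of $\sigma$ to positions of $\tau$ sends each occurrence of an answer to an occurrence of the same answer. Solution $M$ is *as good as* solution $N$ at $h$ if each output sequence of $M$ in that subproblem maps into some output sequence of $N$ in that subproblem. It is *better* if, in addition, the converse fails. A solution is *efficient* if it is as good as every solution at every history.<sup>2</sup>

Call a finite sequence of answers a *word*, and write $A*\sigma$ for the word $\sigma$ prefixed by $A$. Say that $M$ *produces* $(A_1,\dots,A_n)$ *from* $h$ if there are histories

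$$h\sqsubseteq g_1\sqsubseteq\dots\sqsubseteq g_n \quad\text{with}\quad M(g_i)=A_i \text{ for each } i.$$

Let $O_M(h)$ be the set of these words. They are just the words that map into output sequences of $M$ in the subproblem at $h$. If one deletes the question marks from an output sequence of a solution and cuts its constant tail to one term, the resulting word and the original sequence map into each other. Hence

$$M \text{ is as good as } N \text{ at } h \quad\Longleftrightarrow\quad O_M(h)\subseteq O_N(h).$$

<sup>1</sup> Positions that extend to no stream never arise in inquiry and are not counted as subproblems. Kelly's proofs presuppose this too, since they treat the empty sequence as always forcible. Everything below remains valid if only some streams are admitted, for example those that form a neighborhood base at a world.

<sup>2</sup> It makes no difference if rivals are required to solve only the subproblem at hand. Such a rival becomes a full solution by following the given solution elsewhere.

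## 0.5 The Demon and the Razor

In the *$\sigma$-avoidance game at* $h$, the scientist gives an output at $h$, a demon representing nature adds an open set, the scientist gives another output, and so on forever. The demon wins if he completes $h$ to a stream and either the scientist's outputs fail to converge to its answer or the word $\sigma$ maps into them. Otherwise the scientist wins. A problem is *forcing-determinate* if, for each word, one of the players has a winning strategy in the game at the empty history.

If the demon has a winning strategy, he can *force* $\sigma$, and $\sigma$ is *demonic at* $h$.<sup>3</sup> Let $D(h)$ be the set of words demonic at $h$. Three facts follow directly from the rules.

**(a)** $D(h)\subseteq O_N(h)$ for every solution $N$. For $N$ converges, so a strategy that beats it must make it produce the word.

**(b)** $D(h)$ contains the empty word and every word that maps into a member of $D(h)$. For the former, present any stream through $h$. For the latter, use the same strategy.

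**(c)** If $h\sqsubseteq g$, then $D(g)\subseteq D(h)$. For the demon can begin by presenting the rest of $g$.

Answer $A$ is *as simple as* $B$ at $h$ if each word in $D(h)$ beginning with $B$ maps into a word in $D(h)$ beginning with $A$. It is *Ockham at* $h$ if some stream through $h$ is for $A$ and $A$ is as simple as every answer. Presenting such a stream forces the word $(A)$, into which the empty word maps. So the definition amounts to two clauses:

**(O1)** some stream through $h$ is for $A$;

**(O2)** every word in $D(h)$ maps into a word in $D(h)$ that begins with $A$.

A solution is *Ockham* if every answer it gives is Ockham at the history where it is given.

<sup>3</sup> Kelly sets up the game for words without immediate repetitions. Allowing them is harmless, since doubling a term does not change what a word maps into.

## 0.6 One Detour, Two Faults

Call a word *needless for $M$ at $h$* if it belongs to $O_M(h)$ but not to $D(h)$. The main result follows. Proofs are in the Appendix.

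**Proposition 1 (Ockham Equivalence Without Determinacy)** *Let $M$ be a solution to an arbitrary problem. If no word is needless for $M$ at any history, then $M$ is both efficient and Ockham. Otherwise, $M$ is neither. In particular, $M$ is efficient if and only if it is Ockham.*

This contains Kelly's proposition 5, together with his characterization of efficiency. The proof also shows how to improve a solution that violates the razor. Changing suitable occurrences of a *single* answer to "?" gives a solution that is as good at every history and better at some history. The improved solution need not itself be efficient, and no claim is made that efficient solutions always exist.

Repeating the same postponement explains why the determinacy hypothesis could be dropped.

**Proposition 2 (Determinacy by Waiting)** *Every solvable problem is forcing-determinate.*

This is Kelly's proposition 2 without its countability and Borel assumptions, and its proof does not use Martin's theorem. It plays no part in the proof of proposition 1.

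## 0.7 Conclusion: The Rival Within

Efficiency compares a method with all possible solutions, whereas Ockham's razor examines one conjecture at a time. A shortest needless detour connects the two. Because its tail is forced, the blame falls on its first answer. Because the method never produces that tail needlessly, withholding the first answer is enough to remove the detour. So a solution that violates the razor is always outdone, in some subproblem, by a more patient version of itself.

## 0.8 Bibliography

- Genin, K. and Kelly, K. (2015) "Theory Choice, Theory Change, and Inductive Truth-Conduciveness", *Proceedings of the Fifteenth Conference on Theoretical Aspects of Rationality and Knowledge*.
- Gold, E. M. (1967) "Language Identification in the Limit", *Information and Control* 10: 447-474.
- Kelly, K. (2005) "Simplicity, Truth, and the Unending Game of Science", manuscript of December 12, 2005, Carnegie Mellon University. Section and proposition numbers refer to this version.
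- Kelly, K. and Mayo-Wilson, C. (2010) "Ockham Efficiency Theorem for Stochastic Empirical Methods", *Journal of Philosophical Logic* 39: 679-712.
- Luo, W. and Schulte, O. (2005) "Mind Change Efficient Learning", *Proceedings of the Eighteenth Annual Conference on Learning Theory*. Berlin: Springer.
- Martin, D. (1975) "Borel Determinacy", *Annals of Mathematics* 102: 363-371.
- Putnam, H. (1965) "Trial and Error Predicates and the Solution to a Problem of Mostowski", *Journal of Symbolic Logic* 30: 49-57.
- Schulte, O. (1999) "Means-Ends Epistemology", *The British Journal for the Philosophy of Science* 50: 1-31.

## 0.9 Appendix: Proofs

**Proof of proposition 1.** Suppose first that $O_M(h)\subseteq D(h)$ for every $h$. Then $M$ is efficient, by (a). Let $M(h)=A$. Each $\sigma\in D(h)$ lies in $O_M(h)$ by (a), so $A*\sigma\in O_M(h)\subseteq D(h)$, which gives (O2). If (O1) failed, changing $A$ to "?" from $h$ onward would leave a solution that does not produce $(A)$ from $h$, contrary to efficiency. So $M$ is Ockham.

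Otherwise, choose a shortest word among those needless for $M$ at any history. By (b), it is non-empty, so write it as $A*\sigma$. Advance to the history $h$ at which $M$ gives its first term. By (c), the word is still needless there, so

$$M(h)=A,\qquad \sigma\in O_M(h),\qquad A*\sigma\notin D(h).$$

By minimality, for every history $g$,

$$\sigma\in O_M(g)\ \Longrightarrow\ \sigma\in D(g). \tag{1}$$

*$M$ is not Ockham.* By (1), $\sigma\in D(h)$. If $A$ were Ockham at $h$, then $\sigma$ would map into a word in $D(h)$ beginning with $A$. So would $A*\sigma$, by sending first term to first term. Then (b) would give $A*\sigma\in D(h)$, which is false.

*$M$ is not efficient.* Withhold $A$ for as long as $\sigma$ can be forced:

$$N(g)=\begin{cases} ? & \text{if } h\sqsubseteq g,\ M(g)=A, \text{ and } \sigma\in D(g),\\ M(g) & \text{otherwise.}\end{cases} \tag{2}$$

Clearly $O_N(g)\subseteq O_M(g)$ for every $g$. If $N$ says $A$ at some $g\sqsupseteq h$, then $\sigma\notin D(g)$, so by (1) neither $M$ nor $N$ produces $\sigma$ from $g$. Hence $A*\sigma$ belongs to $O_M(h)$ but not to $O_N(h)$.

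It remains to see that $N$ is a solution. Its convergence is in question only on a stream for $A$ through $h$. If $\sigma$ were demonic at every history on such a stream from $h$ onward, the demon could force $A*\sigma$ at $h$ as follows. He presents the stream until the scientist says $A$, winning if she never does. When she does, he switches to a strategy forcing $\sigma$ at the current history, with that $A$ as her opening move. Since $A*\sigma\notin D(h)$, the stream must therefore reach a history at which $\sigma$ is not demonic. By (c), $\sigma$ is never demonic afterward, so from there on $N$ agrees with $M$ and converges to $A$. $\dashv$

**Proof of proposition 2.** Fix a solution $M$. I show, by induction on the length of $\tau$, that whenever $\tau\notin D(h)$, some solution does not produce $\tau$ from $h$. Such a solution is a winning strategy for the scientist in the $\tau$-avoidance game at $h$.

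The empty case is vacuous, by (b). Let $\tau=A*\sigma\notin D(h)$, and define $N$ by (2). The last paragraph of the preceding proof did not use (1), so $N$ is a solution.

Follow $N$ until the first history $g\sqsupseteq h$, if any, at which it would say $A$. There $\sigma\notin D(g)$, so by induction some solution $N_g$ does not produce $\sigma$ from $g$. Follow $N_g$ instead, starting at $g$ itself. On each stream the resulting method eventually agrees with a single solution, so it is a solution. From $h$ onward, it never says $A$ before the switch, and it never produces $\sigma$ from the switch. So it does not produce $A*\sigma$ from $h$. $\dashv$
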